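\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sol}{\mathcal{Z}}
\newcommand{\FL}{\mathcal{F}_L}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp bounds for warm-starting OA]{Sharp bounds for warm-starting outer approximation with any number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much of the work of outer approximation (OA) can be shared among the members of a family of convex Mixed-Integer Nonlinear Programming (MINLP) problems. The right-hand sides depend linearly and monotonically on $k$ parameters from the grid $\{0,\ldots,K\}^k$, as in the $\varepsilon$-constraint method for $k+1$ objectives. There are $m$ general integer variables, the objective takes integer values in $[0,K]$, and every problem is solved exactly.

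We prove that, for fixed $k$ and $m$, the number of linearization points needed to certify the whole family is in the worst case $K^{\alpha+o(1)}$, up to a factor linear in the number of continuous variables. Here $\alpha=k-\delta/(k+1-\delta)$, where $\delta=(2k-r)/2^{q+2}$ and $m-1=qk+r$ with $0\le r<k$. Warm-starting therefore always saves a power of $K$, whatever the ranges of the integer variables, and without any uniqueness or stability assumption. We also give an initialization rule under which, in random order, the expected number of problems that need more than one OA iteration obeys the same bound up to logarithmic factors. The proofs rest on a multiobjective version of the Doignon--Bell--Scarf theorem with a sharp exponent.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Convex Mixed-Integer Nonlinear Programming (MINLP) problems often come in families whose members differ only in some right-hand sides. Scalarizations of multiobjective problems are the standard example. The Outer Approximation (OA) algorithm \cite{DG,FL} is well suited to such families, since a gradient cut computed for one member gives a valid cut for all the others. Tamm, Eichfelder and Kronqvist \cite{TEK} built a warm-starting method, called cut tightening, on this observation. They proved that it terminates in one iteration after a sufficiently small decrease of the parameters, if the optimal integer assignment is locally constant and is the only optimal one in the linear relaxation \cite[Theorem 13]{TEK}. Their experiments suggest a global phenomenon: along a whole sequence, few problems need more than one iteration. They also observed that many of the accumulated cuts are redundant, and proposed cut selection as a research direction. This leads to two questions. How many cuts does a whole family require? And for how many of its members can a warm start fail?

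We answer these questions for any number $k$ of parameters and any number $m$ of integer variables. The parameters lie on the grid $\{0,\ldots,K\}^k$ and enter as in the theorem just quoted. The objective takes integer values in $[0,K]$. An arbitrary objective, minimized to within $1/K$ of its range, fits this setting at the price of one more integer variable. Write $m-1=qk+r$ with $0\le r<k$, and set
\begin{equation}\label{eq:alpha}
\delta_m:=\frac{2k-r}{2^{q+2}},\qquad \alpha(k,m):=k-\frac{\delta_m}{k+1-\delta_m}.
\end{equation}
Some values are listed in Table \ref{tab:alpha}. Treating the problems one by one gives the exponent $k$.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $m=1$ & $m=2$ & $m=3$ & $m=4$\\ \hline
$k=1$ & $2/3$ & $6/7$ & $14/15$ & $30/31$\\
$k=2$ & $3/2$ & $5/3$ & $9/5$ & $13/7$\\
$k=3$ & $12/5$ & $28/11$ & $8/3$ & $36/13$
\end{tabular}
\caption{The exponent $\alpha(k,m)$.}\label{tab:alpha}
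\end{table}

The paper makes three contributions. I) Every set of linearization points can be reduced to $K^{\alpha+o(1)}$ points without changing the lower bound of any problem on the grid (Theorem \ref{thm:selection}). II) If cut tightening is combined with a suitable starting assignment and the problems are taken in random order, then in expectation all but $K^{\alpha+o(1)}$ of them are solved in one iteration (Theorem \ref{thm:algorithm}). Both bounds carry a factor linear in the number of continuous variables, and the second also a factor logarithmic in the number of integer assignments. III) The exponent is best possible for all $k$ and $m$. There are families with a single convex quadratic constraint that need $\Omega(K^\alpha)$ cuts, and on which every deterministic first-order method needs $\Omega(K^\alpha)$ evaluations (Theorem \ref{thm:lower}).

Thus a power of $K$ is saved even if the optimal integer assignment changes at every step. On the other hand, the guaranteed saving is less than a factor $K$ for any number of parameters, and its exponent is roughly halved by every $k$ further integer variables. These are worst-case statements for fixed $k$ and $m$. They do not bound the time spent in the Mixed-Integer Linear Programming (MILP) subproblems, or the number of iterations for a problem on which the warm start fails.

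For a single problem, the size of an optimality certificate is governed by the theorem of Doignon, Bell and Scarf \cite{Bell,Doignon,Scarf} and its mixed-integer version \cite{AW,BCCWW}. These give $O(K^k)$ cuts for the grid. The number of first-order evaluations for a single problem is studied in \cite{BJKM}. Closest to our work is the quantitative Doignon theorem of Averkov et al.\ \cite{AGPSW}, which combines the argument of Bell and Scarf with Andrews' bound on the number of vertices of a lattice polytope \cite{Andrews}. For $m=1$ that approach already yields our exponent $k(k+1)/(k+2)$, which is also the exponent for the number of vertices of the integer hull of a ball in $\R^{k+1}$ \cite{BL98}. For $m\ge2$ it gives bounds that grow polynomially with the ranges of the integer variables. We know of no earlier bound $o(K^k)$ that is independent of these ranges.

Our proof branches on flat lattice directions as Lenstra does \cite{Lenstra}, and groups parameters with a common flat direction as in parametric integer programming \cite{ES,Kannan}. The new step is to relate the integrality gaps along a branch to each other. A large gap means that a branching decision stays valid over a large region of parameters. A small gap means that the optimal solutions lie close to the graph of a convex function. The exponent \eqref{eq:alpha} results from balancing these two effects.

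Section \ref{sec:background} describes the setting. Section \ref{sec:theory} contains the geometric theorem and its consequence for cut selection. The algorithm is analyzed in Section \ref{sec:algorithm}, the worst-case instances are constructed in Section \ref{sec:lower}, and Section \ref{sec:conclusions} lists open questions.

\section{Problem formulation and background}\label{sec:background}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $[n]_0=\{0,\ldots,n\}$. Inequalities between vectors hold componentwise, and $\|\cdot\|$ is the Euclidean norm. Throughout, $k,m\ge1$ and $K\ge2$ are integers, $\alpha=\alpha(k,m)$, and $\eta>0$ is arbitrary. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$, $m$, $\eta$ and, in the lemmas, on the dimension and the exponent $\theta$ named there. For a set $S$ we put $2S-S:=\{2z-z'\mid z,z'\in S\}$. A finite set of integer points is \emph{lattice-convex} if it contains all integer points of its convex hull.

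\subsection{Parameterized convex MINLP}
For $\lambda\in[K]_0^k$ we consider
\begin{equation}\tag{$P_\lambda$}\label{eq:P}
\begin{array}{rl}
V(\lambda):=\displaystyle\min_{x,y} & c^\top y\\
\text{s.t.} & g(x,y)\le F\lambda,\\
 & (x,y)\in\FL,\quad x\in\R^n,\ y\in\Z^m.
\end{array}
\end{equation}
Here $\FL$ is a polytope, the components of $g$ are convex and continuously differentiable, and $F$ is a non-negative matrix. Zero rows of $F$ represent constraints without a parameter, and any equally spaced grid can be brought to the form $[K]_0^k$ by scaling $F$ and shifting $g$. We assume that $c\in\Z^m$ and that $0\le c^\top y\le K$ on $\FL$. The set of $y\in\Z^m$ with $(x,y)\in\FL$ for some $x$ is denoted by $\Y$. No bound on $|\Y|$ is assumed.

\begin{remark}\label{rem:objective}
Let the objective instead be any linear function $\ell(x,y)$ with values in $[0,1]$ on $\FL$. Add an integer variable $y_0$ with $K\ell(x,y)\le y_0\le K$ and minimize $y_0$. An optimal solution of the new problem is feasible and $1/K$-optimal for the old one. All our upper bounds then apply with $m+1$ in place of $m$.
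\end{remark}

\subsection{Bounds obtained from earlier problems}
Let $\X\subset\R^{n+m}$ be a finite set of linearization points. Replace the nonlinear constraints in \eqref{eq:P} by the cuts
\[
g(\bar x,\bar y)+\nabla g(\bar x,\bar y)^\top\begin{pmatrix}x-\bar x\\ y-\bar y\end{pmatrix}\le F\lambda\qquad\text{for all }(\bar x,\bar y)\in\X,
\]
and let $\LB_\X(\lambda)$ be the optimal value of this MILP, with $\min\varnothing=\infty$. It is a lower bound on $V(\lambda)$, and it is non-increasing in $\lambda$.

An iteration of the OA algorithm starts from an assignment $\hat y$. It solves the continuous problem with $y=\hat y$, or a feasibility problem if that is infeasible, updates the upper bound, and adds the resulting point to $\X$. It then solves the MILP to obtain $\LB_\X(\lambda)$ and the next assignment. The algorithm stops when the bounds agree. Cut tightening means that $\X$ is carried over to the next parameter value \cite{TEK}.

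Earlier solutions also give upper bounds. Let $\Sol\subset\Y\times[K]_0^k$ be a set of pairs $(y,\lambda)$ such that $y$ is a feasible assignment for $(P_\lambda)$. We call these \emph{feasible pairs} and define the MILP
\begin{equation}\label{eq:UB}
\UB_\Sol(\lambda):=\min\{c^\top y\mid y\in\Z^m,\ (y,\lambda')\in\conv\Sol,\ \lambda'\le\lambda\}.
\end{equation}
By convexity and $F\ge0$, every $y$ admitted in \eqref{eq:UB} is a feasible assignment for \eqref{eq:P}.

\begin{definition}
The problem \eqref{eq:P} is \emph{settled} by $(\X,\Sol)$ if $\LB_\X(\lambda)=\UB_\Sol(\lambda)$.
\end{definition}

If a feasible problem is settled, then the OA algorithm started from $\X$ and a minimizer of \eqref{eq:UB} terminates after one iteration.

\subsection{Basic concepts of convex geometry}\label{sec:geometry}
The \emph{$\psi$-width} of a compact convex set $E$ is $\max_E\psi-\min_E\psi$, where $\psi$ is a linear functional. The \emph{lattice width} of $E\subset\R^D$ is the infimum of its $\psi$-widths over all nonzero integer $\psi$. We use three classical results.
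\begin{itemize}
\item \emph{Flatness} \cite[Chapter VII]{Barvinok}. A compact convex set in $\R^D$ without an integer point in its interior has $\psi$-width at most $\omega$ for some nonzero integer $\psi$, where $\omega$ depends only on $D$.
\item \emph{John's theorem} \cite[Chapter V]{Barvinok}. In suitable affine coordinates, a convex body in $\R^D$ contains the unit ball and lies in the concentric ball of radius $D$. For a body symmetric about the origin, linear coordinates suffice.
\item \emph{Dudley's theorem} \cite{Dudley}. For $0<\tau<1$, a convex body in $\R^D$ of diameter $O(1)$ is contained in a polytope with $O(\tau^{-(D-1)/2})$ facets, all of whose points are within distance $\tau$ of the body.
\end{itemize}
We also use two direct consequences of convexity.
\begin{enumerate}
\item[(W1)] Suppose a convex function attains its minimum $\mu$ on an affine subspace. For $G>0$ and $t\ge1$, its sublevel set at height $\mu+tG$ lies in a translate of $t$ times its sublevel set at height $\mu+G$.
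\item[(W2)] The $\psi$-width of the fibers of a convex set under a linear map is a non-negative concave function on the image. If $2Q-Q$ lies in the image, this function therefore varies by at most a factor $2$ on $Q$.
\end{enumerate}

\subsection{Illustrative example}
Convexity alone does not make warm-starting effective. The sign condition on $F$, which also appears in \cite[Theorem 13]{TEK}, is essential.

\begin{example}
For an integer $s\ge 3$ and $\lambda\in[s^2-1]_0$, minimize $y_3$ over $y\in\Z^3$ subject to
\[
y_1^2+y_2^2\le y_3,\quad y_1+sy_2=\lambda,\quad 0\le y_1,y_2\le s-1,\quad 0\le y_3\le K:=2s^2 .
\]
The equation corresponds to two rows of $F$ with opposite signs. To certify all optimal values, one must cut off every point $(y_1,y_2,y_1^2+y_2^2-1)$ with $y_1,y_2\in[s-1]_0$ even and not both zero. The midpoint of two such points satisfies the quadratic constraint, so no cut removes both. Hence $\Omega(K)$ linearization points are needed. For $F\ge0$ and $m=3$, Theorem \ref{thm:selection} gives $O(K^{14/15+\eta})$.
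\end{example}

\section{Theoretical results}\label{sec:theory}
The number of cuts and the number of solutions that have to be kept are controlled by the same kind of lattice configuration.

\begin{definition}\label{def:isolated}
Let $\pi\colon\R^{m+k}\to\R^{k+1}$ be a linear map with integer coefficients. A finite set $I\subset\Z^{m+k}$ is \emph{isolated} if every $z\in I$ is a vertex of $\conv I$ and is the only integer point $\zeta\in\conv I$ with $\pi(\zeta)\le\pi(z)$.
\end{definition}

Subsets of isolated sets are isolated. We prove two partition lemmas in Subsection \ref{sec:partition}, bound the size of isolated sets in Subsection \ref{sec:isolated}, and return to OA in Subsection \ref{sec:selection}.

\subsection{Partition lemmas}\label{sec:partition}
The first lemma is a discrete relative of the economic cap covering \cite{BL88}. Parts with its reflection property were used in \cite{CHKM,HL} to count vertices of integer hulls.

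\begin{lemma}\label{lem:reflect}
Let $S$ be a lattice-convex set of affine dimension at most $D$, where $D\ge1$, and let $\frac{D-1}{D+1}<\theta<1$. Then $S$ has a partition into lattice-convex sets $S_i$ with
\[
2S_i-S_i\subset\conv S\quad\text{for all } i,\qquad\text{and}\qquad \sum_i|S_i|^\theta=O(|S|^\theta).
\]
\end{lemma}
\begin{proof}
We prove the bound $C_D|S|^\theta$ by induction on the dimension and then on $|S|$. For a single point take $C_0=1$. Suppose that $Q=\conv S$ has dimension $D$. We work in its affine hull, with the lattice induced there, in the coordinates given by John's theorem. Then $-Q\subset DQ$. Let $\tau>0$ be a small constant depending on $D$ and $\theta$.

If $Q$ has lattice width at most $\omega/\tau$, then $S$ lies in at most $\omega/\tau+1$ parallel hyperplanes. Partitioning each slice gives the bound $(\omega/\tau+1)C_{D-1}|S|^\theta$.

Otherwise every translate of $-\tau Q$ contains a lattice point. The lattice translates of $\tau Q$ then cover the space, so there is a measurable fundamental domain $E\subset\tau Q$. Normalize volume so that $\operatorname{vol}E=1$. We have $(1-D\tau)Q\subset S+E$, and hence $|S|\ge\frac12\operatorname{vol}Q$ for small $\tau$. For $z\in S\setminus(1-2\tau)Q$, the set $z+E$ lies in $(1+\tau)Q\setminus(1-(D+2)\tau)Q$. Comparing volumes gives
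\[
|S\setminus(1-2\tau)Q|\le C\tau|S|,
\]
where $C$ denotes constants that depend only on $D$.

By Dudley's theorem there is a polytope $P$ with $(1-2\tau)Q\subset P\subset(1-\tau)Q$ and with $N\le C\tau^{-(D-1)/2}$ facets. Cut $S\cap P$ by a grid of half-open cubes of diameter $\tau$. This gives at most $C\tau^{-D}$ lattice-convex parts, and their reflections lie in $Q$. Divide $S\setminus P$ into lattice-convex sets $T_1,\ldots,T_N$ according to the first violated facet inequality. H\"older's inequality gives
\[
\sum_{j}|T_j|^\theta\le N^{1-\theta}(C\tau|S|)^\theta\le\tfrac12|S|^\theta
\]
for small $\tau$, because $\theta>(1-\theta)(D-1)/2$. In particular $|T_j|<|S|$, so each $T_j$ can be partitioned by induction. The total is at most $(C\tau^{-D}+C_D/2)|S|^\theta$. It suffices to take $C_D=\max\{2C\tau^{-D},(\omega/\tau+1)C_{D-1}\}$.
\end{proof}

We call a function $\varphi$ \emph{$G$-affine} on a set if $a\le\varphi\le a+O(G)$ there for some affine function $a$. The second lemma is Dudley's theorem for functions, with control of the size of the pieces. Its proof uses Minty's parametrization \cite{Minty}.

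\begin{lemma}\label{lem:refine}
Let $Q$ be a polytope of dimension at most $D$, let $\varphi$ be convex and $G$-affine on $2Q-Q$, and let $0<G'\le G$. Then $Q$ has a partition into $O((G/G')^{D/2})$ convex sets $Q'$ such that $\varphi$ is $G'$-affine on $Q'$ and $Q'-Q'\subset O(\sqrt{G'/G})\,(Q-Q)$.
\end{lemma}
\begin{proof}
Work in the affine hull of $Q$, in coordinates in which $Q-Q$ contains the unit ball and has diameter $O(1)$. Then $2Q-Q=Q+(Q-Q)$ contains the unit neighborhood of $Q$. So $\tilde\varphi=(\varphi-a)/G$ has a subgradient $p(w)$ of norm $O(1)$ at each $w\in Q$. Tile the space by half-open cubes of side $\tau=\sqrt{G'/G}$, and classify $w\in Q$ by the pair of cubes containing $w$ and $w+p(w)$. With $p=p(w)$ and $p'=p(w')$, monotonicity of subgradients gives
\[
\|w-w'\|^2+\|p-p'\|^2\le\|(w+p)-(w'+p')\|^2 .
\]
The second cube thus leaves $O(1)$ choices for the first, and there are $O(\tau^{-D})$ classes. For $w,w'$ in one class,
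\[
0\le\tilde\varphi(w)-\tilde\varphi(w')-p'^\top(w-w')\le(p-p')^\top(w-w')=O(\tau^2).
\]
Choose one tangent plane for each class. Divide the intersection of $Q$ with each cube according to which tangent plane of the classes in that cube is highest, breaking ties by a fixed order. The resulting sets are convex and have the required properties.
\end{proof}

\subsection{The size of isolated sets}\label{sec:isolated}
We first show that a bound of Andrews' type holds with the lattice points counted in a projection.

\begin{lemma}\label{lem:count}
Let $I$ be isolated and of affine dimension at most $D$, where $D\ge1$, and let $\frac{D-1}{D+1}<\theta<1$. Let $\Theta$ be an integer matrix with $\ker\Theta\subset\ker\pi$, and let $S$ be the set of integer points in $\conv\Theta(I)$. Then $|I|=O(|S|^\theta)$.
\end{lemma}
\begin{proof}
We use induction on $\dim\ker\Theta$. Partition $S$ by Lemma \ref{lem:reflect}. If $\Theta$ is injective, then $\Theta z$ is a vertex of $\conv S$ for each $z\in I$. Its part contains no other point $w$, since $\Theta z$ would be the midpoint of $w$ and $2\Theta z-w$. Hence $|I|\le\sum_i|S_i|^\theta$.

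Otherwise let $I_i=\{z\in I\mid\Theta z\in S_i\}$, and pick $z\in I_i$ if this set is nonempty. The fiber of $\conv I$ over $\Theta z$ contains no integer point except its vertex $z$. By flatness it has $\psi$-width $O(1)$ for an integer functional $\psi$ that does not vanish on $\ker\Theta$. By (W2), the same holds for all fibers over $\conv S_i$. Append the row $\psi$ to $\Theta$. The convex hull of the new image of $I_i$ contains $O(|S_i|)$ integer points, so $|I_i|=O(|S_i|^\theta)$ by induction. Summing over $i$ completes the proof.
\end{proof}

The following theorem is the main technical result of the paper.

\begin{theorem}\label{thm:isolated}
If $I\subset\Z^{m+k}$ is isolated and $\pi(I)\subset[0,K]^{k+1}$, then $|I|=O(K^{\alpha+\eta})$.
\end{theorem}
\begin{proof}
Write $\pi=(\pi_0,\ldots,\pi_k)$, $h=\pi_0$ and $u=(\pi_1-\pi_0,\ldots,\pi_k-\pi_0)$. For $\zeta\in\conv I$ and $\xi\in\R^k$ put
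\[
v(\zeta,\xi):=h(\zeta)+\|u(\zeta)-\xi\|_\infty ,
\]
and put $v=\infty$ for other $\zeta$. The inequality $v(\zeta,u(z))\le h(z)$ implies $\pi(\zeta)\le\pi(z)$. In particular,
\begin{equation}\label{eq:lip}
|h(z)-h(z')|\le\|u(z)-u(z')\|_\infty\qquad\text{for }z,z'\in I .
\end{equation}
For an integer matrix $\Phi$ define $v_\Phi(t,\xi):=\min\{v(\zeta,\xi)\mid\Phi\zeta=t\}$. This function is convex and non-negative, and it is $1$-Lipschitz in $\xi$ for the maximum norm wherever it is finite.

\smallskip
\emph{Step 1: A branch for each point.} Fix $z\in I$. We define matrices $\Phi_0,\Phi_1,\ldots$ depending on $z$, where $\Phi_j$ has $j$ linearly independent rows and $\Phi_0$ is empty. Given $\Phi_j$, let
\[
w_j(z):=(\Phi_jz,u(z)),\qquad \Delta_j(z):=h(z)-v_{\Phi_j}(w_j(z))\in[0,K],
\]
and let $G_{j+1}$ be the largest power of two not exceeding $\max\{1,\Delta_j(z)\}$. If $j=m-1$ or $\Delta_j(z)<1$, we stop and put $e=j$. Otherwise we consider the rational polytope
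\[
E_j(z):=\{\zeta\mid\Phi_j\zeta=\Phi_jz,\ v(\zeta,u(z))\le h(z)\}.
\]
Among the integer functionals outside the row space of $\Phi_j$, let $\psi_{j+1}$ minimize the width of $E_j(z)$, with ties broken by a fixed enumeration of $\Z^{m+k}$. The minimum exists. Indeed, either the width is a norm modulo the row space, or by rationality one of these functionals has width zero. The only integer point of $E_j(z)$ is its vertex $z$, so the minimal width is $O(1)$ by flatness. Append $\psi_{j+1}$ to $\Phi_j$ to obtain $\Phi_{j+1}$.

The gaps $\Delta_j(z)$ are non-increasing in $j$. We call $(e,G_1,\ldots,G_{e+1})$ the \emph{type} of $z$, and put $G_j=K$ for $j\le0$. There are $O(\log^mK)$ types, so it suffices to bound the set $I'$ of points of one type.

\smallskip
\emph{Step 2: A family of bounds.} Fix $\kappa\in[e]_0$ and put $D=m+k-\kappa$. We claim that
\begin{equation}\label{eq:claim}
|I'|=O\bigl(K^{k+\eta/2}R_\kappa^{1/(D+1)}\bigr),\qquad\text{where } R_\kappa:=\frac{G_{\kappa+1}\cdots G_e}{G_{\kappa-k+1}\cdots G_\kappa}.
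\end{equation}
Let $\theta$ be slightly larger than $\frac{D-1}{D+1}$, and set
\[
L:=G_{\kappa-k+1},\qquad H_j:=\min\{G_j,L\},\qquad d_j:=k+\max\{0,j-\kappa\}.
\]
For $j=0,\ldots,e$ we construct a partition of $I'$ into \emph{groups} $\Gamma$ with the following properties, in which $Q_j(\Gamma):=\conv w_j(\Gamma)$.
\begin{enumerate}
\item[(a)] All points of $\Gamma$ have the same matrix $\Phi_j$, and its first $\min\{j,\kappa\}$ rows are constant on $\Gamma$. Hence $\dim Q_j(\Gamma)\le d_j<D$.
\item[(b)] The set $u(\Gamma)$ has diameter $O(\sqrt{LH_j})$.
\item[(c)] The function $v_{\Phi_j}$ is $H_j$-affine on $Q_j(\Gamma)$.
\end{enumerate}
Let $\nu_j(\Gamma)$ be the number of integer points in $Q_j(\Gamma)$. We call $\sum_\Gamma\nu_j(\Gamma)^\theta$ the \emph{weight} of the partition. If every $Q_j(\Gamma)$ is divided into at most $N$ disjoint convex sets and the groups are split accordingly, the weight grows by at most a factor $N^{1-\theta}$, by H\"older's inequality. If instead the integer points of $Q_j(\Gamma)$ are divided by Lemma \ref{lem:reflect}, the weight grows by a constant factor, and each new hull $Q$ satisfies $2Q-Q\subset Q_j(\Gamma)$.

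For $j=0$, group the points by the cube of side $L$ that contains $u(z)\in[-K,K]^k$. Since $H_0=L$ and $v_{\Phi_0}$ is Lipschitz, (a)--(c) hold. The weight is
\begin{equation}\label{eq:start}
O\bigl((K/L)^kL^{k\theta}\bigr)=O\bigl(K^kL^{-k(1-\theta)}\bigr).
\end{equation}
We pass from $j-1$ to $j$ by three operations. Write $\Phi=\Phi_{j-1}$ and $w=w_{j-1}$.

\emph{Refinement.} Apply Lemma \ref{lem:reflect}, then Lemma \ref{lem:refine} with $G=H_{j-1}$ and $G'=H_j$, and then Lemma \ref{lem:reflect} again. Afterwards every group satisfies (b), and $v_\Phi$ is $H_j$-affine on $2Q-Q$, where $Q=Q_{j-1}(\Gamma)$. The weight grows by a factor
\begin{equation}\label{eq:refine}
O\bigl((H_{j-1}/H_j)^{d_{j-1}(1-\theta)/2}\bigr).
\end{equation}

\emph{Adding a row.} As $H_j\le G_j$, there are an affine function $a$ and a constant $C$ with $a\le v_\Phi\le a+CG_j$ on $2Q-Q$. Consider the sets
\[
\widehat E(t,\xi):=\{\zeta\mid\Phi\zeta=t,\ v(\zeta,\xi)\le a(t,\xi)+(C+2)G_j\}.
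\]
They are the fibers of a convex set, and they are nonempty over $2Q-Q$. For $z\in\Gamma$ we have $G_j\le\Delta_{j-1}(z)<2G_j$. So $\widehat E(w(z))$ contains $E_{j-1}(z)$, and by (W1) it lies in a translate of $(C+2)E_{j-1}(z)$. With (W2) it follows that, for every $\psi$, the $\psi$-widths of all the sets $E_{j-1}(z)$ with $z\in\Gamma$ and $\widehat E(t,\xi)$ with $(t,\xi)\in Q$ agree up to a constant factor.

Consequently only $O(1)$ functionals $\psi_j$ occur in $\Gamma$. If the minimal width is zero, all points of $\Gamma$ have the same minimizers, and hence the same $\psi_j$. Otherwise fix the width norm of one point of $\Gamma$. Modulo the row space of $\Phi$, every $\psi_j$ that occurs is a lattice vector at most $O(1)$ times as long as a shortest one. A packing argument shows that there are $O(1)$ such vectors, and the tie-breaking rule fixes the representative of each.

Split $\Gamma$ according to $\psi_j$, and let $\Gamma'$ be one of the parts. Since $z\in\widehat E(w(z))$, every point of $Q_j(\Gamma')$ lying over $(t,\xi)\in Q$ has its new coordinate in $\psi_j(\widehat E(t,\xi))$. This interval has length $O(1)$. Thus $\nu_j(\Gamma')=O(\nu_{j-1}(\Gamma))$, and the weight grows by a constant factor. Regard $a$ as independent of the new coordinate. Then $a\le v_{\Phi_j}$ on $Q_j(\Gamma')$, and
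\[
v_{\Phi_j}(w_j(z))\le h(z)\le a(w(z))+(C+2)G_j\qquad\text{for }z\in\Gamma' .
\]
By convexity, $v_{\Phi_j}$ is $G_j$-affine on $Q_j(\Gamma')$.

\emph{Slicing.} This operation is performed only if $j\le\kappa$. Then $\Phi$ is constant on $\Gamma'$. Let $\ell$ be the diameter of $u(\Gamma')$ and let $z_0\in\Gamma'$. By \eqref{eq:lip}, every $z\in\Gamma'$ satisfies $v(z,u(z_0))\le h(z_0)+2\ell$. By (W1), $\Gamma'$ lies in a translate of $(1+2\ell/G_j)E_{j-1}(z_0)$. So $\psi_j$ takes $O(1+\ell/G_j)=O(\sqrt{L/H_j})$ values on $\Gamma'$. We split $\Gamma'$ by this value, and the weight grows by a factor
\begin{equation}\label{eq:slice}
O\bigl((L/H_j)^{(1-\theta)/2}\bigr).
\end{equation}

Now (a) and (b) hold, and so does (c) if $H_j=G_j$. If $H_j<G_j$, then $H_j=L$ and $j\le\kappa$. In this case $\Phi_j$ is constant on each group, and (c) follows from (b) and the Lipschitz property. This completes the construction.

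After stage $e$ we perform the refinement once more, with $j=e+1$. Note that $H_j=G_j$ for $j>\kappa$. We multiply \eqref{eq:start}, \eqref{eq:refine} and \eqref{eq:slice}, and use
\[
\prod_{j=1}^{e+1}\Bigl(\frac{H_{j-1}}{H_j}\Bigr)^{d_{j-1}}=\frac{L^k\,G_{\kappa+1}\cdots G_e}{G_{e+1}^{d_e}},
\qquad
\prod_{j=1}^{\kappa}\frac{L}{H_j}=\frac{L^k}{G_{\kappa-k+1}\cdots G_\kappa}.
\]
The powers of $L$ cancel, and the final weight is $O\bigl(K^k(R_\kappa/G_{e+1}^{d_e})^{(1-\theta)/2}\bigr)$.

On a final group $\Gamma$, the value $h(z)$ differs from an affine function of $w_e(z)$ by $O(G_{e+1})$, because $0\le\Delta_e(z)<2G_{e+1}$. So for $\Theta=(\Phi_e,u,h)$, the set $\conv\Theta(\Gamma)$ contains $O(G_{e+1}\nu_e(\Gamma))$ integer points. By (a), $\Gamma$ has affine dimension at most $D$. Lemma \ref{lem:count}, summed over the groups, gives
\[
|I'|=O\bigl(K^kR_\kappa^{(1-\theta)/2}\,G_{e+1}^{\theta-d_e(1-\theta)/2}\bigr).
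\]
All bases lie between $K^{-k}$ and $K^m$. If $\theta$ is close enough to $\frac{D-1}{D+1}$, we may therefore replace $\theta$ by this value at the cost of a factor $K^{\eta/2}$. The exponent of $R_\kappa$ becomes $1/(D+1)$. The last factor becomes $1$: either $e<m-1$ and $G_{e+1}=1$, or $d_e=D-1$ and its exponent vanishes. This proves \eqref{eq:claim}.

\smallskip
\emph{Step 3: Choice of $\kappa$.} Put $s=K^{k-\alpha}$ and $G_j=s^{\gamma_j}$. By \eqref{eq:alpha}, $\gamma_0+1=(k+1)/\delta_m$. In view of \eqref{eq:claim}, it suffices to find $\kappa\in[e]_0$ with $R_\kappa\le s^{-(m+k-\kappa+1)}$. Suppose there is none, so that
\begin{equation}\label{eq:fail}
\sum_{j=\kappa-k+1}^{\kappa}\gamma_j<m+k-\kappa+1+\sum_{j=\kappa+1}^e\gamma_j\qquad\text{for all }\kappa\in[e]_0 .
\end{equation}
For $-k\le\kappa\le e$ define $M_\kappa:=2k+1+m-\kappa+\sum_{j=\kappa+1}^e\gamma_j$. Then \eqref{eq:fail} says exactly that $M_{\kappa-k}<2M_\kappa$. Moreover $M_{-i}=M_0+i(\gamma_0+1)$ for $i\in[k]_0$, so the case $\kappa=0$ gives $M_0>k(\gamma_0+1)$. Write $e=q'k+r'$ with $0\le r'<k$. Using the cases $\kappa=r',r'+k,\ldots,e$ we obtain
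\[
(2k-r')(\gamma_0+1)<M_{r'-k}<2^{q'+1}M_e=2^{q'+1}\bigl(2(k+1)+m-1-e\bigr).
\]
Since $\delta_{e+1}=(2k-r')/2^{q'+2}$, this means that
\[
\frac{\delta_{e+1}}{\delta_m}<1+\frac{m-1-e}{2(k+1)} .
\]
However, every quotient $\delta_j/\delta_{j+1}$ has the form $(2k-r)/(2k-r-1)$ with $0\le r<k$, and is thus at least $1+1/(2k)$. The left side is therefore at least $1+(m-1-e)/(2k)$, a contradiction.
\end{proof}

\subsection{Cut selection}\label{sec:selection}
The first half of the next proof is the relaxation argument of Bell and Scarf \cite{Bell,Scarf}, in the form used in \cite{AGPSW}.

\begin{theorem}\label{thm:selection}
For every finite set $\X$ of linearization points and every set $\Sol$ of feasible pairs there are subsets $\X'\subset\X$ and $\Sol'\subset\Sol$ with
\[
|\X'|=O\bigl((n+1)K^{\alpha+\eta}\bigr),\qquad|\Sol'|=O(K^{\alpha+\eta}),
\]
such that $\LB_{\X'}(\lambda)=\LB_\X(\lambda)$ and $\UB_{\Sol'}(\lambda)=\UB_\Sol(\lambda)$ for all $\lambda\in[K]_0^k$.
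\end{theorem}
\begin{proof}
Write $z=(y,\lambda)$ and $\pi(z)=(c^\top y,\lambda)$. Let $Q$ be the product of the projection of $\FL$ to the $y$-space with $[0,K]^k$. Then $\pi(Q)\subset[0,K]^{k+1}$.

Let $\widehat R$ be the polytope of all $(x,y,\lambda)\in\FL\times[0,K]^k$ that satisfy the cuts from $\X$, and let $R$ be its projection to the $z$-space. If $\widehat R$ is empty, Helly's theorem gives a set $\X'$ with at most $n+m+k+1$ points. Assume that it is nonempty. Call an integer point $(y,\lambda)\in Q$ \emph{bad} if $c^\top y<\LB_\X(\lambda)$. There are finitely many bad points, and none lies in $R$. Choose an inclusion-minimal system of strict inequalities $a_i^\top z<\beta_i$, $i\in[N]$, that holds on $R$ and has no bad solution.

For $i=1,\ldots,N$ in turn, let $z_i$ minimize $a_i^\top z$ among the bad points that satisfy all the other current inequalities, and raise $\beta_i$ to $a_i^\top z_i$. Such points exist by minimality, and the system still has no bad solution. In the end $z_i$ satisfies $a_i^\top z_i=\beta_i$ and all the other inequalities. So the $z_i$ are distinct vertices of their convex hull. Every other point of the hull satisfies the whole system and is not bad. But $\LB_\X$ is non-increasing, so every integer point $z\in Q$ with $\pi(z)\le\pi(z_i)$ is bad. Hence $\{z_1,\ldots,z_N\}$ is isolated, and $N=O(K^{\alpha+\eta})$ by Theorem \ref{thm:isolated}.

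By linear programming duality, each of the original $N$ inequalities follows from at most $n+m+k$ of the constraints defining $\widehat R$. Let $\X'$ consist of the linearization points involved. The relaxation given by $\X'$ admits no bad point, so $\LB_{\X'}\ge\LB_\X$ on the grid. The reverse inequality is clear.

Now let $P=Q\cap(\conv\Sol+\{0\}\times\R^k_+)$. Choose an inclusion-minimal lattice-convex set $S\subset P$ such that for each integer $z\in P$ there is $z'\in S$ with $\pi(z')\le\pi(z)$. Removing a vertex of $\conv S$ from $S$ preserves lattice-convexity. By minimality, the vertices therefore form an isolated set, and there are $O(K^{\alpha+\eta})$ of them. By Carath\'eodory's theorem, each vertex is a convex combination of at most $m+k+1$ pairs from $\Sol$ plus a vector in $\{0\}\times\R^k_+$. Let $\Sol'$ be the set of all pairs used. Then $S\subset\conv\Sol'+\{0\}\times\R^k_+$. If $y$ is optimal in \eqref{eq:UB}, then $(y,\lambda)\in P$, and the corresponding point of $S$ shows that $\UB_{\Sol'}(\lambda)\le c^\top y$. Again the reverse inequality is clear.
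\end{proof}

Theorem \ref{thm:selection} applies to any set $\X$, however it was generated. In particular, one may delete linearization points in any order as long as no lower bound on the grid changes. When no further deletion is possible, at most $O((n+1)K^{\alpha+\eta})$ points remain.

\section{Warm-starting algorithm}\label{sec:algorithm}
Let $\Lambda\subset[K]_0^k$ be a set of parameter values, known in advance, for which \eqref{eq:P} is feasible. Algorithm \ref{algo:warm} differs from the cut-tightening method of \cite{TEK} in two respects. The starting assignment comes from \eqref{eq:UB}, and the order is random.

\begin{algorithm}[ht]
\caption{Cut tightening with a starting assignment from earlier solutions}\label{algo:warm}
\begin{algorithmic}
\State Set $\X=\varnothing$ and $\Sol=\varnothing$.
\For{$\lambda\in\Lambda$ in uniformly random order}
\State Let $\hat y$ be optimal in \eqref{eq:UB}, or any element of $\Y$ if \eqref{eq:UB} is infeasible.
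\State Solve $(P_\lambda)$ by OA from $\hat y$ and $\X$, with optimal solution $(x^*,y^*)$.
\State Add the new linearization points to $\X$, and add $(y^*,\lambda)$ to $\Sol$.
\State Optionally, reduce $\X$ and $\Sol$ as in Theorem \ref{thm:selection}.
\EndFor
\end{algorithmic}
\end{algorithm}

We assume that the OA algorithm terminates on each problem, which holds under the usual constraint qualification \cite{FL}. We also assume that the continuous subproblems are solved deterministically, so that each pair $(y,\lambda)$ determines one linearization point. The proof below is a sample compression argument \cite{FW}, in the spirit of Clarkson's algorithm \cite{Clarkson}.

\begin{theorem}\label{thm:algorithm}
In Algorithm \ref{algo:warm}, the expected number of problems that are not settled when they are reached is
\[
O\bigl((n+1)K^{\alpha+\eta}\log(2|\Y|)\bigr).
\]
Every other problem is solved in a single iteration of the OA algorithm.
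\end{theorem}
\begin{proof}
Consider the set of $\lambda\in\Lambda$ that are settled by the current pair $(\X,\Sol)$. It never shrinks, and it contains every value already processed. Both $\X$ and $\Sol$ are subsets of fixed sets with at most $|\Y||\Lambda|$ elements. By Theorem \ref{thm:selection}, applied with $\eta/2$, the settled set always belongs to a fixed family $\mathcal A$ with
\[
\log_2|\mathcal A|=O\bigl((n+1)K^{\alpha+\eta/2}\log(2|\Y||\Lambda|)\bigr).
\]

Call a step \emph{hard} if its problem is not settled when it is reached. Given the past, and given that the next step is hard, its problem is uniformly distributed among the unsettled ones. Divide the run into phases. A phase that starts with $N\ge1$ unsettled problems ends as soon as at most $N/2$ remain. There are at most $1+\log_2|\Lambda|$ phases.

Condition on the history up to the start of a phase. If the phase has more than $t$ hard steps, then the settled set $A\in\mathcal A$ after the $t$-th of them satisfies $|\Lambda\setminus A|>N/2$. For a fixed $A$ to arise in this way, each of the $t$ hard steps must draw an element of $A$ from a set that has at most $N$ elements and contains $\Lambda\setminus A$. This has probability at most $2^{-t}$. The expected number of hard steps in the phase is therefore at most
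\[
\sum_{t\ge0}\min\{1,|\mathcal A|2^{-t}\}\le\log_2|\mathcal A|+3 .
\]
We sum over the phases and absorb the powers of $\log K$ in $K^{\eta/2}$.
\end{proof}

\section{Worst-case instances}\label{sec:lower}
We now show that $\alpha$ cannot be lowered. The construction writes each parameter in a number system whose weights are successive squares, and penalizes the sum of the squared digits, as Behrend \cite{Behrend} does with a fixed base. A random affine change then places many grid points just outside the feasible region. These points form a hiding set in the sense of Kaibel and Weltge \cite{KW}.

\begin{theorem}\label{thm:lower}
Let $k,m\ge1$ and let $K$ be large. There are a set $\Lambda\subset[K]_0^k$ with $|\Lambda|=\Omega(K^\alpha)$ and two families \eqref{eq:P}, each with $n=k$ and with a convex quadratic as its only nonlinear constraint, such that the following holds.
\begin{enumerate}
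\item[(i)] In the first family, $\LB_\X=V$ on $\Lambda$ implies $|\X|\ge|\Lambda|$.
\item[(ii)] Every deterministic method that computes $V$ on $\Lambda$ for all families \eqref{eq:P}, and accesses $g$ only through values and gradients, makes at least $|\Lambda|$ evaluations on the first family.
\item[(iii)] In the second family, no problem from $\Lambda$ is settled when Algorithm \ref{algo:warm} reaches it, whatever the order.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: The instances.} Write $m-1=m_1+\cdots+m_k$, where $r$ of the terms equal $q+1$ and the others equal $q$. Then $\sum_i2^{-(m_i+1)}=\delta_m$. Let $T$ be a small constant multiple of $K$, and put
\[
\sigma:=T^{k-\alpha},\qquad\rho:=\frac1{64\sigma},\qquad W_{il}:=(\sigma T)^{2^{\,l-m_i-1}}\quad(i\in[k],\ l\in[m_i]_0).
\]
All $W_{il}$ tend to infinity with $K$. By \eqref{eq:alpha},
\begin{equation}\label{eq:W}
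W_{i,l+1}=W_{il}^2,\qquad\prod_lW_{il}=\frac{\sigma T}{W_{i0}},\qquad\prod_iW_{i0}=(\sigma T)^{\delta_m}=\sigma^{k+1}.
\end{equation}
Put $L_i=W_{i0}/\sigma$, so that $\prod_iL_i=\sigma$, and let $J=\{i\in[k]\mid L_i\ge2\}$.

The variables are $x\in\R^k$, an integer $y_0$, and the vector $y$ of integers $y_{il}$ with $i\in[k]$ and $l\in[m_i]$. With coefficients $a_{ij},b_j\in[0,1]$ to be chosen later, put
\[
\xi_i:=x_i\quad(i\in J),\qquad\xi_i:=x_i-a_{i0}-\sum_{j\in J}a_{ij}x_j\quad(i\notin J).
\]
Define an affine map $z=z(x,y)$ by $z_{il}=y_{il}$ for $l\ge1$ and by $\sum_{l=0}^{m_i}W_{il}z_{il}=\sigma\xi_i$. Let
\[
f(x,y):=\frac K2+\frac{\|z\|^2}{\sigma}-(2k+2)\sum_{i=1}^kx_i+b_0+\sum_{j\in J}b_jx_j .
\]
The first family is
\[
\min\ y_0\quad\text{s.t.}\quad f(x,y)\le y_0,\quad x\le\lambda,\quad 0\le z_{il}\le W_{il}/4,\quad0\le y_0\le K .
\]
The second family has $f-\rho$ in place of $f$. The bounds on $z$ and $y_0$ define $\FL$. They imply $0\le\xi_i\le T/2$, $0\le x_i\le kT/2+1$ and $|f-K/2|=O(T)$. We choose $T/K$ so small that $x\in[0,K]^k$ and $K/4\le f\le3K/4$ on $\FL$.

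\smallskip
\emph{Step 2: Monotonicity.} Let $(x,y)$ and $(x',y')$ satisfy the bounds on $z$, with $y,y'$ integer. Fix $i$ with $z_i\ne z'_i$, where $z_i=(z_{il})_l$, and let $l$ be the largest index with $z_{il}\ne z'_{il}$. If $l\ge1$, then $|z_{il}-z'_{il}|\ge1$ and $\sum_{l'<l}W_{il'}^2\le2W_{il}$. Hence
\begin{equation}\label{eq:digits}
\sigma|\xi_i-\xi_i'|\ge\tfrac12W_{il}|z_{il}-z'_{il}|,\qquad\bigl|\|z_i\|^2-\|z_i'\|^2\bigr|\le W_{il}|z_{il}-z'_{il}| .
\end{equation}
For $l=0$ both inequalities are immediate. Since $|\xi_i-\xi_i'|\le\|x-x'\|_1$, the term $\|z\|^2/\sigma$ changes by at most $2k\|x-x'\|_1$. It follows that
\begin{equation}\label{eq:mono}
x'\le x\quad\Longrightarrow\quad f(x',y')\ge f(x,y)+\|x-x'\|_1 .
\end{equation}

\smallskip
\emph{Step 3: The set $\Lambda$.} Consider the integer vectors $z^*$ with $0\le z^*_{il}\le W_{il}/4-1$. By \eqref{eq:W} there are $\Omega(T^k/\sigma)=\Omega(K^\alpha)$ of them. A \emph{witness} for $z^*$ is an integer point $(\lambda,y,y_0)$ such that $y_{il}=z^*_{il}$ for $l\ge1$,
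\[
0\le z_{i0}(\lambda,y)-z^*_{i0}\le\tfrac12\quad\text{for all }i,\qquad\text{and}\qquad0<f(\lambda,y)-y_0\le\rho .
\]
The condition on $z_{i0}$ confines $\xi_i$ to an interval of length $L_i/2$. So there are at least $\prod_{i\in J}(L_i/4)$ admissible integer vectors $\lambda_J=(\lambda_i)_{i\in J}$.

Choose all $a_{ij}$ and $b_j$ independently and uniformly from $[0,1]$. For $i\notin J$, the numbers $a_{i0}+\sum_{j\in J}a_{ij}\lambda_j$ modulo $1$ are uniform. They are independent for different $i$, and pairwise independent for different $\lambda_J$. Thus $\lambda_J$ extends, in at most one way, to an admissible integer vector $\lambda$ with probability $\prod_{i\notin J}(L_i/2)$. Given the $a_{ij}$, the values $f(\lambda,y)$ modulo $1$ at these extensions are uniform and pairwise independent, because of the $b_j$. Hence the events that $\lambda_J$ yields a witness are pairwise independent. The expected number $\mu$ of witnesses is at least $4^{-k}\rho\prod_iL_i=4^{-k}/64$, and the variance is at most $\mu$. By the second moment inequality, a witness exists with probability at least $\mu/(1+\mu)$.

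We can therefore fix the coefficients so that $\Omega(K^\alpha)$ of the vectors $z^*$ have a witness. Select one witness for each, and let $\Lambda$ be the set of their parameter values. The $z$-vectors of different selected witnesses are at distance at least $1/2$, and by \eqref{eq:digits} their parameter values are different.

\smallskip
\emph{Step 4: The three claims.} Let $(\lambda,y,y_0)$ be a selected witness. By \eqref{eq:mono}, $V(\lambda)=y_0+1$ in the first family. So $\LB_\X(\lambda)=V(\lambda)$ requires a cut from the quadratic constraint that is violated by the witness, with $x=\lambda$. At the midpoint of two selected witnesses, $f-y_0\le\rho-1/(16\sigma)<0$. No valid cut is therefore violated by both, which proves (i).

For (ii), let $\varphi(w)=4\max\{0,\frac1{16}-\|w\|^2\}^2$. This function is continuously differentiable, vanishes for $\|w\|\ge1/4$, has Hessian at most $2\,\mathrm{Id}$ for $\|w\|<1/4$, and satisfies $\varphi(0)=1/64$. The open balls of radius $1/4$ around the $z$-vectors of the selected witnesses are disjoint. A method with fewer than $|\Lambda|$ evaluations misses one of them, say the one centered at $\bar z$. It receives the same answers if $f$ is replaced by the convex function $f-\varphi(z-\bar z)/\sigma$. After this change the corresponding witness is feasible, so its value $V(\lambda)$ drops. The method is wrong on one of the two families.

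For (iii), note that the witness is feasible in the second family. Let $(x',y',y_0')$ be any feasible solution for the same $\lambda$ with $y_0'\le y_0$. By \eqref{eq:mono},
\begin{equation}\label{eq:near}
y_0+\|\lambda-x'\|_1<f(x',y')\le y_0'+\rho .
\end{equation}
Hence $y_0'=y_0$ and $\|\lambda-x'\|_1<\rho$. By \eqref{eq:digits}, $y'=y$, and $z(x',y')$ is within distance $1/4$ of $z(\lambda,y)$. In particular the optimal assignment is unique, so $\Sol$ consists of selected witnesses other than the current one. If $\UB_\Sol(\lambda)=y_0$, then some convex combination $(x',y',y_0')$ of them is a solution as above. Its $z$-vector is at distance at least $1/4$ from each of theirs. Since $f$ equals $\|z\|^2/\sigma$ plus an affine function, we get $f(x',y')\le y_0'+\rho-1/(16\sigma)<y_0$. This contradicts \eqref{eq:near}.
\end{proof}

By the proof of Theorem \ref{thm:selection}, part (i) also shows that there are isolated sets of size $\Omega(K^\alpha)$. The exponent in Theorem \ref{thm:isolated} is therefore sharp as well.

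\section{Conclusions and future research}\label{sec:conclusions}
For monotone right-hand side parameters on a grid, the worst-case size of a warm start for OA is $K^{\alpha(k,m)+o(1)}$. Deleting redundant linearization points attains this size. A small change to cut tightening makes the expected number of problems that need more than one iteration equally small, up to logarithmic factors. Neither statement needs the optimal integer assignment to be unique or stable.

Several questions remain. We do not know whether the factor $K^\eta$ can be removed, or whether a simple deterministic order can replace the random one. For an arbitrary objective minimized with tolerance $1/K$, Remark \ref{rem:objective} gives the exponent $\alpha(k,m+1)$, but a method that makes full use of the tolerance might do better. Finally, our selection rule tests redundancy on the whole grid, and a cheap local rule with the same guarantee would be of practical value.

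\end{document}
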